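# Linear-Size Spectral Sparsifiers by De-biasing a Random Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** We remove the logarithmic factor from sampling-based spectral sparsification by subtracting an estimate from each edge, so that only a signed residual is sampled. With estimates fitted online, this gives a one-pass algorithm that maintains an $\varepsilon$-sparsifier of an $n$-vertex graph in $O(n/\varepsilon^2+n\log^8 n)$ words. For $n^{-1/5}\le\varepsilon\le\log^{-4}n$ this matches the lower bound for merely storing the answer, whereas earlier algorithms lose a factor $\operatorname{poly}(\log\log n)$. With estimates fitted offline, it gives a sparsifier with $O(n/\varepsilon^2)$ edges of an $m$-edge graph in time $m\operatorname{polylog}n$ for every $\varepsilon$, removing a factor $\varepsilon^{-3.5}$. The main new tool is a covariance bound for the residuals of online ridge regression with a growing regulariser.

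## 1 INTRODUCTION AND OVERVIEW

Spectral sparsifiers allow a graph algorithm to work with few edges in place of many. Their usefulness depends both on their size and on the cost of finding them.

Consider a weighted graph with $n$ vertices, $m$ edges and Laplacian $L=\sum_e A_e$, where $A_e$ is the Laplacian of edge $e$. An *$\varepsilon$-sparsifier* (Spielman and Teng, 2011) is a vector of weights $w\ge0$ with
$$(1-\varepsilon)L\preceq\sum_e w_eA_e\preceq(1+\varepsilon)L .$$
Its size is the number of nonzero weights.

The simplest construction samples edges independently according to their effective resistances, and has size $O(n\log n/\varepsilon^2)$. It runs in nearly linear time for every $\varepsilon$ (Spielman and Srivastava, 2011). A variant runs in one pass, with memory proportional to the output (Kyng et al., 2017). The optimal size, however, is $\Theta(n/\varepsilon^2)$ (Batson et al., 2012; Andoni et al., 2016), and the methods that attain it are more expensive in both respects.

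We study *whether the optimal size can be had at the cost of sampling*: in nearly linear time, or in one pass with memory proportional to the output.

### 1.1 NOTATION

Graphs have $n^{O(1)}$ edges and positive integer weights of size $n^{O(1)}$. A word has $O(\log n)$ bits, and running times count arithmetic operations. Streams contain insertions only and are fixed before the algorithm draws its randomness. The letter $C$ denotes absolute constants.

Let $\mathbb S$ be the space of real symmetric $n\times n$ matrices, with inner product $\langle X,Y\rangle=\operatorname{tr}XY$, Frobenius norm $\|X\|_F$ and operator norm $\|X\|$. We write $X\otimes X$ for the operator $Y\mapsto\langle X,Y\rangle X$ on $\mathbb S$.

For the standard basis $(\mathbf e_a)$ we have $z^\top X^2z=\sum_a\langle X,(\mathbf e_az^\top+z\mathbf e_a^\top)/2\rangle^2$. It follows that
$$\sum_i X_i\otimes X_i\preceq\sum_i Y_i\otimes Y_i\quad\Longrightarrow\quad\sum_i X_i^2\preceq\sum_i Y_i^2.\tag{1}$$

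**Our contributions.** We answer the question about time for every $\varepsilon$. We answer the question about memory for $\varepsilon\le\log^{-4}n$. For larger $\varepsilon$, including constant $\varepsilon$, the question about memory remains open. The two results use different algorithms.

### 1.2 THE COST OF LINEAR SIZE

Lee and Sun (2017) reached size $O(n/\varepsilon^2)$ in time $\tilde O(m\varepsilon^{-O(1)})$. The best bound we know of is $\tilde O(m\varepsilon^{-3.5})$, due to Jambulapati et al. (2024), who accelerate the discrepancy method of Reis and Rothvoss (2020). Sampling first turns this into $\tilde O(m+n\varepsilon^{-5.5})$, which is still far from linear for small $\varepsilon$.

In streams, Kelner and Levin (2013) proposed repeated resampling, and Kyng et al. (2017) proved that $O(n\log n/\varepsilon^2)$ words suffice. Cohen-Addad et al. (2025) improved this to $(n/\varepsilon^2)\operatorname{poly}(\log\log n)$ words by feeding the online sampler of Cohen et al. (2020) into a merge-and-reduce tree. Wang et al. (2026) develop this pipeline with compact encodings. Its levels must each be more accurate than the final answer, which causes an overhead in stored edges even when $\varepsilon$ is small.

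In the other direction, Carlson et al. (2019) show that for $\varepsilon=\omega(n^{-1/4})$, any summary determining all cuts to within $1\pm\varepsilon$ needs $\Omega(n\log n/\varepsilon^2)$ bits.

### 1.3 DE-BIASING

Our starting point is an idea from PAC-Bayesian learning theory. Biggs and Guedj (2022), building on the online estimators of Mhammedi et al. (2019), subtract from each example's loss an estimate fitted to the preceding examples. The estimates are totalled separately and cheaply. The large complexity term in their bound then multiplies only the variance of the signed remainder. We use this idea, though none of their theorems.

For us an example is an edge, its loss is the matrix $A_e$, and the complexity term is $\log n$. The following inequality identifies the variance that has to be reduced.

**Theorem 1** (Bandeira et al., 2023, Theorem 1.4, in tail form). *Let $Z_i\in\mathbb S$ be independent and centred, with $\|Z_i\|_F\le B$. Put $\sigma^2=\|\sum_i\mathbb E Z_i^2\|$ and $v^2=\|\sum_i\mathbb E\,Z_i\otimes Z_i\|$. For $Q\ge\log(3n)$, with probability at least $1-e^{-Q}$,*
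$$\Big\|\sum_i Z_i\Big\|\le C\big(\sigma+Q^{3/2}v+Q^2B\big).$$

The cited result bounds the expectation, with $\log n$ in place of $Q$. For unit $z$, the variables $\pm z^\top Z_iz$ are bounded by $B$ and have total variance at most $v^2$. Talagrand's inequality (Klein and Rio, 2005, Theorem 1.1) therefore bounds the norm by twice its expectation plus $C(v\sqrt Q+BQ)$, with the stated probability.

Here $\sigma$ carries no logarithm. We thus need estimates that reduce $v$ by a polylogarithmic factor while preserving $\sigma$ up to a constant.

**Related ideas.** Bansal et al. (2023) make $v$ small in their work on the matrix Spencer conjecture by restricting Gaussian coefficients to a subspace. Adjusting sampling weights to reproduce known totals is the calibration method of Deville and Särndal (1992). Sampled dictionaries for online kernel methods appear in Calandriello et al. (2017).

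## 2 WARM UP

We first suppose that the whole input is available. For intuition, sample the complete graph down to a large average degree $d$. Some degree has relative error about $\sqrt{\log n/d}$, while the off-diagonal error has relative norm about $1/\sqrt d$. The logarithm comes from a small number of statistics, which a slight reweighting can repair. We now show that such a repair always exists.

Change coordinates so that the positive semidefinite matrices $A_e$ sum to $I$, and let $\tau_e\ge\operatorname{tr}A_e>0$. Fix an integer $Q\ge\log(3n)$ and $0<\eta\le Q^{-4}$. Independently, let $W_e=1/\pi_e$ with probability $\pi_e=\min(1,\tau_e/\eta)$, and let $W_e=0$ otherwise. The sampling error is $\Delta=\sum_e(W_e-1)A_e$.

**Proposition 1.** *There is an absolute constant $C_1$ with the following property. Put $\theta=C_1Q^3\sqrt\eta$. With probability at least $1-(Q^3+1)e^{-Q}$, we have $\|\Delta\|\le\theta$, and some $x^\star\in[-\theta,\theta]^m$ satisfies*
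$$\Big\|\Delta-\sum_e x_e^\star A_e\Big\|\le C_1\sqrt\eta .$$

*Proof.* Let $\mathcal P=\sum_e A_e\otimes A_e/\tau_e$. Cauchy–Schwarz gives $\langle A_e,X\rangle^2\le\tau_e\operatorname{tr}(A_eX^2)$, so $0\preceq\mathcal P\preceq\mathrm{Id}$. Define
$$\Delta_i=(\mathrm{Id}-\mathcal P)^i\Delta=\sum_e(W_e-1)(\mathrm{Id}-\mathcal P)^iA_e .$$
Both $|W_e-1|$ and $\operatorname{Var}W_e$ are at most $\eta/\tau_e$. The summands therefore have Frobenius norm at most $\eta$, and their total covariance is at most $\eta\mathcal P(\mathrm{Id}-\mathcal P)^{2i}$.

This operator has norm at most $\eta/(2i+1)$, which bounds $v^2$. It is also at most $\eta\mathcal P$, so (1) gives $\sigma^2\le\eta\|\sum_eA_e^2/\tau_e\|\le\eta$. By Theorem 1 and $Q^2\eta\le\sqrt\eta$, with the stated probability,
$$\|\Delta_i\|\le C\sqrt\eta\,\Big(1+\frac{Q^{3/2}}{\sqrt{2i+1}}\Big)\qquad\text{for all }0\le i\le r:=Q^3.$$
Hence $\|\Delta_r\|\le C_1\sqrt\eta$ and $\sum_{i<r}\|\Delta_i\|\le\theta$ for a suitable $C_1$.

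Set $x_e^\star=\sum_{i<r}\langle A_e,\Delta_i\rangle/\tau_e$. Then $|x^\star_e|\le\theta$, and $\sum_ex_e^\star A_e=\sum_{i<r}\mathcal P\Delta_i=\Delta-\Delta_r$. ∎

The correction exceeds the target error $\sqrt\eta$ by only a polylogarithmic factor. It can therefore be computed, and itself sparsified, at low accuracy. This leads to the result on running time.

A stream is harder, because $\mathcal P$ is unknown when an edge is discarded. We will replace it by estimators fitted online.

## 3 MAIN RESULTS

We state the streaming result for arbitrary positive semidefinite items $A_1,\dots,A_m\in\mathbb S$, and write $L_t=\sum_{e\le t}A_e$.

**Theorem 2.** *Let $\lambda>0$ and $\varepsilon,\delta\in(0,1)$. Let $Q$ be a power of two with*
$$Q\ge C\log\frac{2nm\,(1+\max_e\operatorname{tr}A_e/\lambda)}{\delta}.$$
*With probability at least $1-\delta$, the one-pass algorithm of Section 3.3 has the following properties at all times $t$. It holds $O(n/\varepsilon^2+nQ^8)$ items and scalars. These determine weights $w_e\ge0$, supported on the held items, such that*
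$$-\varepsilon(L_t+\lambda I)\preceq\sum_e w_eA_e-L_t\preceq\varepsilon(L_t+\lambda I).$$

### 3.1 GRAPH STREAMS

**Corollary 1.** *A one-pass algorithm using $O(n/\varepsilon^2+n\log^8n)$ words maintains an $\varepsilon$-sparsifier of every prefix of a graph stream, with probability at least $1-1/n$.*

For $\varepsilon\le\log^{-4}n$, both the memory and the size of the sparsifier are $O(n/\varepsilon^2)$. By the lower bound of Carlson et al. (2019), the one-pass space complexity is thus $\Theta(n\log n/\varepsilon^2)$ bits throughout $n^{-1/5}\le\varepsilon\le\log^{-4}n$.

### 3.2 NEARLY LINEAR TIME

**Theorem 3.** *For every $\varepsilon\in(0,1)$, an $\varepsilon$-sparsifier of size $O(n/\varepsilon^2)$ can be found with high probability in time $O(m\log^{C}n)$. The constants do not depend on $\varepsilon$.*

### 3.3 ONLINE DE-BIASING

Let $c\le1/9$ be a small absolute constant. Let $\eta$ be the largest integer power of four not exceeding $c\min(\varepsilon^2,Q^{-6})$, and put
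$$\nu^2=\eta/Q^3,\qquad\beta=3Q^2\sqrt\eta .$$
Then $Q\beta\le1$. The algorithm keeps three kinds of sample. A small *guide* measures the importance of items, small *pilots* train the estimators, and a *main sample* provides the accuracy.

**Guide and pilots.** Start with $H_0=\lambda I$, and write $\ell_t(e)=\operatorname{tr}(H_t^{-1}A_e)$. When item $e$ arrives, let $p_e$ be the least of $1,\frac12,\dots,2^{-Q}$ that is at least $\min\{1,Q^6\ell_{e-1}(e)\}$. Draw independent Bernoulli$(p_e)$ variables $\xi_{e,0},\dots,\xi_{e,Q}$, and store a record $(e,j)$ whenever $\xi_{e,j}=1$. Set
$$H_e=H_{e-1}+\xi_{e,0}A_e/p_e .$$
The records with $j=0$ form the guide, which is the online sampler of Cohen et al. (2020). The other records form the pilots. Note that $\ell_t(e)$ is nonincreasing in $t$.

**Schedule.** For $1\le j\le Q$, the pair $(e,j)$ becomes *due* at the first time $t\ge e$ with $2^j\ell_t(e)\le\eta$. Number the pairs $k=1,2,\dots$ by due time, breaking ties lexicographically. If $k=(e,j)$ is due at time $t$, write
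$$A_k=A_e,\quad p_k=p_e,\quad\xi_k=\xi_{e,j},\quad c_k=2^j,\quad\gamma_k=c_k/p_k,\quad u_k=\ell_t(e),$$
and let $\Lambda_k$ be the operator $Y\mapsto\nu^2H_tYH_t$ on $\mathbb S$. Below, $k$ and $s$ always index pairs, while $e$ indexes items.

**Estimators.** Put $S_k=\sum_{s\le k}\xi_s\gamma_s\,A_s\otimes A_s$ and $M_k=(\Lambda_k+S_{k-1})^{-1}$. The estimate of $A_k$ is
$$\widehat A_k=S_{k-1}M_kA_k=\sum_{s<k}a_{s,k}A_s,\qquad a_{s,k}=\xi_s\gamma_s\langle A_s,M_kA_k\rangle .$$
This is a ridge regression of $A_k$ on the pilot records that became due earlier. Its residual is
$$R_k=A_k-\widehat A_k=\Lambda_kM_kA_k.$$

**Main sample.** Each item enters with weight $W_e=1$. When $k=(e,j)$ is due and $W_e\ne0$, a fresh fair coin either doubles $W_e$ or sets it to zero. In the latter case the item leaves the main sample. Let $D_k\in\{0,\pm c_k/2\}$ be the change in $W_e$.

Each pilot record $s$ has a counter $\alpha_s$, initially zero, to which we add $D_ka_{s,k}$ for each $k>s$. We put $\alpha_s=0$ when $\xi_s=0$. A pair needs no action unless its item is still held, so the schedule can be followed from memory.

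**Output.** The weights are
$$w_e=(1-Q\beta)\Big(W_e-\sum_{j=1}^Q\alpha_{(e,j)}\Big)+\beta\sum_{j=1}^Q\frac{\xi_{e,j}}{p_e}.\tag{2}$$
The last term keeps the weights nonnegative. The counters hold the total contribution of the estimates, so at time $t$,
$$\sum_eW_eA_e-\sum_s\alpha_sA_s-L_t=\sum_kD_kA_k-\sum_kD_k\widehat A_k=\sum_kD_kR_k.\tag{3}$$
The sums over $k$ cover the pairs due by then. Only the residuals contribute to this error.

Appendix A shows how to compute the coefficients within the memory bound.

## 4 PROOFS AND COROLLARIES

We begin with a deterministic fact. Online ridge residuals have covariance below both the regulariser and the covariance of the inputs, even when the regulariser grows. The first comparison will control $v$, and the second will control $\sigma$.

**Proposition 2.** *Let $0\prec\Lambda_1\preceq\dots\preceq\Lambda_K\preceq\Lambda$ be operators on a Euclidean space. Let vectors $A_k$ and numbers $\omega_k\ge0$ satisfy $\omega_k\langle A_k,\Lambda_k^{-1}A_k\rangle\le1$. Define*
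$$S_k=\sum_{s\le k}\omega_sA_s\otimes A_s,\qquad M_k=(\Lambda_k+S_{k-1})^{-1},\qquad R_k=\Lambda_kM_kA_k .$$
*Then*
$$\sum_k\omega_kR_k\otimes R_k\preceq2\Lambda,\qquad\sum_k\omega_kR_k\otimes R_k\preceq2S_K,$$
*and for every $s$,*
$$\sum_{k>s}\omega_k\langle A_s,M_kA_k\rangle^2\le2\langle A_s,\Lambda_s^{-1}A_s\rangle .$$

*Proof.* Let $M_k'=(\Lambda_k+S_k)^{-1}$. The Sherman–Morrison formula and $M_k\preceq\Lambda_k^{-1}$ give
$$M_k-M_k'=\frac{\omega_k\,(M_kA_k)\otimes(M_kA_k)}{1+\omega_k\langle A_k,M_kA_k\rangle}\succeq\frac{\omega_k}{2}(M_kA_k)\otimes(M_kA_k).\tag{4}$$
We have $M_{k+1}\preceq M_k'$ and $M_{s+1}\preceq\Lambda_s^{-1}$. Summing (4) over $k>s$ and evaluating at $A_s$ proves the last claim.

For the first two claims, we use the parallel sum $P(\Lambda,S)=\Lambda-\Lambda(\Lambda+S)^{-1}\Lambda$ of Anderson and Duffin (1969). Completing the square shows that
$$\langle Y,P(\Lambda,S)Y\rangle=\min_X\big\{\langle X,SX\rangle+\langle Y-X,\Lambda(Y-X)\rangle\big\}.$$
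Thus $P$ is nondecreasing in both arguments and is at most each of them. Multiplying (4) on both sides by $\Lambda_k$ gives
$$\frac{\omega_k}2R_k\otimes R_k\preceq P(\Lambda_k,S_k)-P(\Lambda_k,S_{k-1}).$$
Since $P(\Lambda_k,S_{k-1})\succeq P(\Lambda_{k-1},S_{k-1})$ and $P(\Lambda_1,0)=0$, the right sides sum to at most $P(\Lambda,S_K)$. ∎

We will apply this to the pilots. To pass from the pilots to all pairs, we use a standard consequence of the method of Tropp (2011).

**Proposition 3.** *Let $X_k$ be adapted $d\times d$ matrices with $0\preceq X_k\preceq BI$, and let $\bar X_k$ be their conditional means given the past. Fix $\kappa\in(0,1]$. With probability at least $1-2de^{-Q}$, all partial sums satisfy*
$$\pm\sum_k(X_k-\bar X_k)\preceq\kappa\sum_k\bar X_k+\frac{BQ}{\kappa}I .$$
*For $\kappa=1/2$, this gives*
$$\sum_k\bar X_k\preceq2\sum_kX_k+4BQ\,I,\qquad\sum_kX_k\preceq\frac32\sum_k\bar X_k+2BQ\,I.\tag{5}$$

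*Proof.* Rescale to $B=1$ and let $h=\pm\kappa$. By convexity, $e^{hX_k}\preceq I+(e^h-1)X_k$. Hence $\log\mathbb E_{k-1}e^{hX_k}\preceq(h+h^2)\bar X_k$. Lieb's concavity theorem then shows that
$$\operatorname{tr}\exp\Big(h\sum_k(X_k-\bar X_k)-h^2\sum_k\bar X_k\Big)$$
is a supermartingale starting at $d$. Apply Ville's inequality at level $e^Q$ for each sign. ∎

In the analysis of Theorem 2, we intersect the events supplied by $O(m^2Q)$ concentration inequalities. Each fails with probability at most $2n^2e^{-Q}$, so the total failure probability is at most $\delta$. We work on this intersection without further mention.

**Proposition 4.** *Let $N_t=L_t+\lambda I$. For every $t$ we have $\frac12N_t\preceq H_t\preceq2N_t$, and the algorithm holds $O(n/\eta+nQ^8)$ records.*

*Proof.* Fix $t$ and choose coordinates with $N_t=I$. For $e\le t$, put $X_e=\xi_{e,0}A_e/p_e$ if $p_e<1$ and $H_{e-1}\preceq2I$. Put $X_e=0$ otherwise. In the first case $\operatorname{tr}A_e\le2\ell_{e-1}(e)\le2p_eQ^{-6}$, so $\|X_e\|\le2Q^{-6}$.

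Proposition 3 with $\kappa=1/4$ shows that every centred partial sum has norm at most $1/4+8Q^{-5}\le1/2$. Items with $p_e=1$ cause no error. By induction on $e$, the condition $H_{e-1}\preceq2I$ always holds and $\|H_e-N_e\|\le1/2$. This proves the first claim.

Let $y_e=\operatorname{tr}(N_{e-1}^{-1}A_e)$. Since $\det N_e/\det N_{e-1}\ge1+y_e$,
$$\sum_e\min(1,y_e)\le2\sum_e\log(1+y_e)\le2\log\det(N_m/\lambda)\le2nQ .$$
Also $p_e\le2^{-Q}+4Q^6\min(1,y_e)$, so $\sum_ep_e=O(nQ^7)$. By Proposition 3 with $d=1$, the guide and pilots contain $O(nQ^8)$ records.

Let $J_t(e)$ count the pairs of item $e$ that are due by time $t$. Given the guide, the items survive in the main sample independently, with probabilities
$$2^{-J_t(e)}\le2\ell_t(e)/\eta+2^{-Q}.$$
Moreover, $\sum_{e\le t}\ell_t(e)=\operatorname{tr}(H_t^{-1}L_t)\le2n$. One more application of Proposition 3 bounds the main sample by $O(n/\eta+Q)$. ∎

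From now on we condition on the guide. The schedule and all $p_e$ and $\Lambda_k$ are then deterministic, and the pilot variables $\xi_k$ are independent.

Fix a time $t$ and consider only the pairs due by then. A congruence applied to all $A_e$ and to $H_0$ leaves every scalar in the algorithm unchanged, so we may assume $H_t=I$. The map $H\mapsto\operatorname{tr}(YHYH)$ is nondecreasing on positive semidefinite matrices. Therefore the $\Lambda_k$ increase, and $\Lambda_k\preceq\nu^2\mathrm{Id}$.

We record some elementary bounds. The schedule gives $c_ku_k\le\eta$. We also have $u_k\le p_kQ^{-6}$. This follows from the choice of $p_k$ if $p_k<1$, and from $u_k\le\eta$ otherwise. Hence
$$\gamma_ku_k^2\le\eta Q^{-6}=\nu^2Q^{-3}.\tag{6}$$
The Frobenius norm of a positive semidefinite matrix is at most its trace, so
$$\|A_k\|_F\le u_k,\qquad\langle A_k,\Lambda_k^{-1}A_k\rangle\le u_k^2/\nu^2.\tag{7}$$
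Finally, $M_k\Lambda_kM_k\preceq M_k\preceq\Lambda_k^{-1}\preceq\Lambda_s^{-1}$ for $s\le k$. Together with (7) and Cauchy–Schwarz, this gives
$$\|R_k\|_F^2\le\nu^2\langle R_k,\Lambda_k^{-1}R_k\rangle\le u_k^2,\qquad|\langle A_s,M_kA_k\rangle|\le u_su_k/\nu^2.\tag{8}$$

**Proposition 5.** *The following bounds hold, the last for every $s$:*
$$\sum_kc_kR_k\otimes R_k\preceq5\nu^2\,\mathrm{Id},\qquad\sum_kc_kR_k^2\preceq26\eta I,\qquad\sum_{k>s}c_k\langle A_s,M_kA_k\rangle^2\le\frac{5u_s^2}{\nu^2}.$$

*Proof.* By (6) and (7), Proposition 2 applies with $\omega_k=\xi_k\gamma_k$ and $\Lambda=\nu^2\mathrm{Id}$. Because the estimators are online, $M_k$ and $R_k$ depend only on $\xi_1,\dots,\xi_{k-1}$. Given these variables, $\omega_k$ has mean $c_k$.

The operators $\omega_kR_k\otimes R_k$ sum to at most $2\nu^2\mathrm{Id}$. By (6) and (8), each has norm at most $\nu^2Q^{-3}$. The first claim follows from (5).

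The matrices $\omega_kR_k^2$ and $\omega_kA_k^2$ also have norm at most $\nu^2Q^{-3}$. Apply (5), then Proposition 2 together with (1), and then (5) again:
$$\sum_kc_kR_k^2\preceq2\sum_k\omega_kR_k^2+\nu^2I\preceq4\sum_k\omega_kA_k^2+\nu^2I\preceq6\sum_kc_kA_k^2+2\nu^2I .$$
Now $A_e^2\preceq\ell_t(e)A_e$. The numbers $c_k$ belonging to item $e$ form a geometric series with sum at most $2\eta/\ell_t(e)$. Thus $\sum_kc_kA_k^2\preceq2\eta L_t\preceq4\eta I$, which proves the second claim.

The scalars $\omega_k\langle A_s,M_kA_k\rangle^2$, for $k>s$, sum to at most $2u_s^2/\nu^2$. By (6) and (8), each is at most $Q^{-3}u_s^2/\nu^2$. The third claim follows from (5). ∎

*Proof of Theorem 2.* Proposition 4 and Appendix A give the memory bound. For the remaining claims, condition on the pilots as well as the guide. Neither depends on the coins of the main sample, so these coins remain independent, and all residuals are now fixed.

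For a single item, the $D_k$ are martingale differences with $|D_k|\le c_k/2$ and $\mathbb ED_k^2=c_k/2$. Distinct items are independent, and each has at most $Q$ pairs.

*Accuracy.* Group the right side of (3) by item, as $\sum_eZ_e$. The $Z_e$ are independent and centred. Proposition 5 and (8) give
$$\sigma^2\le13\eta,\qquad v^2\le3\nu^2,\qquad\|Z_e\|_F\le Q\eta .$$
By Theorem 1 and the choice of parameters,
$$\Big\|\sum_kD_kR_k\Big\|\le C\big(\sqrt\eta+Q^{3/2}\nu+Q^3\eta\big)\le3C\sqrt\eta.\tag{9}$$

*Nonnegativity.* For a pilot record $s$ that is already due,
$$\alpha_s/\gamma_s=\sum_{k>s}D_k\langle A_s,M_kA_k\rangle .$$
Group this sum by item too. Its variance is at most $\frac52u_s^2/\nu^2$ by Proposition 5. By (8), each group has absolute value at most $Q\eta u_s/(2\nu^2)\le u_s/(2\nu\sqrt Q)$. Bernstein's inequality gives, with probability at least $1-2e^{-Q}$,
$$|\alpha_s|\le\frac{3\sqrt Q\,\gamma_su_s}{\nu}\le\frac{3\sqrt Q\,\eta}{\nu p_s}=\frac{\beta}{p_s}.$$
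All other counters vanish. The weights (2) are therefore nonnegative.

*The last term of (2).* This step uses only the randomness of the pilots, given the guide. If $p_e<1$, then $\|A_e\|/p_e\le Q^{-6}$. Also $QL_t\preceq2QI$. Proposition 3 with $\kappa=Q^{-3}$ gives
$$\beta\,\Big\|\sum_{e\le t}\sum_{j=1}^Q\Big(\frac{\xi_{e,j}}{p_e}-1\Big)A_e\Big\|\le3\beta Q^{-2}=9\sqrt\eta.\tag{10}$$

Combining (2), (3), (9) and (10), and undoing the change of coordinates, we obtain
$$\pm\Big(\sum_ew_eA_e-L_t\Big)\preceq C\sqrt\eta\,H_t\preceq2C\sqrt c\;\varepsilon\,(L_t+\lambda I).$$
The constant $C$ does not depend on $c$, so a sufficiently small $c$ completes the proof. ∎

*Proof of Corollary 1.* Suppose $z$ has mean zero on every component of the current graph. Cauchy–Schwarz along a path gives $z_a^2\le n\,z^\top L_tz$ for every vertex $a$. Thus the nonzero eigenvalues of $L_t$ are at least $n^{-2}$.

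Apply Theorem 2 with accuracy $\varepsilon/4$, with $\lambda$ the largest integer power of two below $n^{-2}$, and with $Q=O(\log n)$. The error matrix vanishes on $\ker L_t$. On the orthogonal complement, $L_t+\lambda I\preceq2L_t$. The output is therefore an $\varepsilon/2$-sparsifier. Appendix A reduces each scalar to one word, at an additional error of at most $\varepsilon/2$. ∎

*Proof of Theorem 3.* Let $Q=\lceil C\log n\rceil$. If $\varepsilon>Q^{-4}$, the algorithm of Jambulapati et al. (2024) returns a sparsifier of size $O(n/\varepsilon^2)$ with high probability in time $\tilde O(m\varepsilon^{-3.5})=m\operatorname{polylog}n$. Assume from now on that $\varepsilon\le Q^{-4}$.

Write the edge Laplacians as $b_eb_e^\top$. Work on the range of $L$, with $z_e=L^{+/2}b_e$ and $A_e=z_ez_e^\top$, so that $\sum_eA_e=I$. In nearly linear time we can compute $\tau_e$ with $|z_e|^2\le\tau_e\le2|z_e|^2$ (Spielman and Srivastava, 2011). In particular, $\sum_e\tau_e\le2n$.

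Draw the sample of Section 2 with $\eta=c\varepsilon^2$. For small $c$ we have $\theta\le1$. Put $\zeta=Q^{-3}$, so that $\theta\zeta=C_1\sqrt\eta$.

*Finding a correction.* We run $T=Q^7$ rounds of matrix multiplicative weights (Arora and Kale, 2016), with step size $\mu=\zeta/(2\theta)$. Round $i$ chooses $x^i\in[-\theta,\theta]^m$ and sets $F_i=\Delta-\sum_ex_e^iA_e$, so $\|F_i\|\le2\theta$. Define
$$G_i=\mu\sum_{l<i}F_l,\qquad Y_i^\pm=\frac{e^{\pm G_i}}{\operatorname{tr}(e^{G_i}+e^{-G_i})},\qquad Y_i=Y_i^+-Y_i^- .$$
Estimate both numbers $\langle A_e,e^{\pm G_i}\rangle$ to within a factor $1\pm\zeta$. Set $x_e^i=\theta$ if the estimate with the plus sign is larger, and $x_e^i=-\theta$ otherwise. Then
$$x_e^i\langle A_e,Y_i\rangle\ge\theta|\langle A_e,Y_i\rangle|-2\theta\zeta\langle A_e,Y_i^++Y_i^-\rangle .$$
Sum over $e$ and compare with the vector $x^\star$ of Proposition 1. Since $\operatorname{tr}(Y_i^++Y_i^-)=1$, we obtain $\langle F_i,Y_i\rangle\le3\theta\zeta$.

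By the Golden–Thompson inequality, round $i$ multiplies $\operatorname{tr}(e^{G_i}+e^{-G_i})$ by at most $\exp(\mu\langle F_i,Y_i\rangle+4\mu^2\theta^2)$. The average $\bar x$ of the $x^i$ therefore satisfies
$$\Big\|\Delta-\sum_e\bar x_eA_e\Big\|\le3\theta\zeta+4\mu\theta^2+\frac{\log(2n)}{\mu T}\le7\theta\zeta.\tag{11}$$

*Cost of a round.* If $g\in\mathbb R^m$ is standard Gaussian, so is $y=\sum_eg_ez_e$. Hence $\langle z_e,e^{\pm G_i/2}y\rangle$ is Gaussian with variance $\langle A_e,e^{\pm G_i}\rangle$. Averaging its square over $O(Q/\zeta^2)$ draws gives all the estimates with high probability.

We have $G_i=L^{+/2}L'L^{+/2}$, where $L'$ is a known signed combination of the edge Laplacians. Therefore
$$\langle z_e,e^{\pm G_i/2}y\rangle=b_e^\top e^{\pm L^+L'/2}L^+\sum_fg_fb_f .$$
Since $\|G_i\|\le Q^4$, a Taylor polynomial of degree $O(Q^4)$ suffices, with Laplacian solves to relative accuracy $\exp(-Q^{O(1)})$. Each such solve takes time $m\operatorname{polylog}n$ (Spielman and Teng, 2014). Each resulting vector serves all edges at once.

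*Sparsifying the correction.* Let $h_e=\theta-(1-\theta)\bar x_e$, which lies in $[0,2\theta]$. Draw independent Bernoulli variables $\xi_e$ with means $p_e=\min(1,Q^7\tau_e)$, and output
$$w_e=(1-\theta)W_e+\xi_eh_e/p_e\ge0 .$$
The error is
$$\sum_ew_eA_e-I=(1-\theta)\Big(\Delta-\sum_e\bar x_eA_e\Big)+\sum_e\Big(\frac{\xi_e}{p_e}-1\Big)h_eA_e .$$
Apply Proposition 3 to the terms with $p_e<1$, taking $B=2\theta Q^{-7}$ and $\kappa=\zeta$. The last sum has norm at most $4\theta\zeta$. Together with (11), the error is at most $11C_1\sqrt\eta$, which is at most $\varepsilon$ for small $c$.

With high probability, the output has size $O(n/\eta+nQ^7)=O(n/\varepsilon^2)$. ∎

## 5 SUMMARY

The logarithm lost by independent edge sampling can be removed by a correction supported on $n\operatorname{polylog}n$ further edges. Offline, the correction is needed only to low accuracy, which gives linear-size sparsifiers in nearly linear time for every $\varepsilon$. In a stream, it can be accumulated through online estimators, which gives memory proportional to the optimal size for $\varepsilon\le\log^{-4}n$.

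We have not optimised the logarithmic exponents. The additive term $n\log^8n$ prevents our streaming result from reaching constant $\varepsilon$, and we do not know whether $O(n)$ words suffice there.

## A CALCULATION OF THE ESTIMATORS

### A.1 WORKING MEMORY

The algorithm never stores an operator on $\mathbb S$. Let pair $k$ be due at time $t$, and put
$$\mathcal K(s,s')=\operatorname{tr}(H_t^{-1}A_sH_t^{-1}A_{s'}).$$
The identity $M_kA_k=\Lambda_k^{-1}(A_k-\widehat A_k)$ shows that, for all $s<k$ with $\xi_s=1$,
$$\frac{\nu^2}{\gamma_s}a_{s,k}+\sum_{s'<k:\ \xi_{s'}=1}\mathcal K(s,s')\,a_{s',k}=\mathcal K(s,k).\tag{12}$$
This is a positive definite system with one unknown per earlier pilot record. In exact arithmetic, conjugate gradients solves it using a constant number of vectors of that length.

Each entry of $\mathcal K$, and each $\ell_t(e)$, is recomputed when needed by solving systems in $H_t$. This uses the stored guide and $O(n)$ further scalars. The working memory thus lies within the bound of Theorem 2, and the number of arithmetic operations is polynomial.

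### A.2 FINITE PRECISION FOR GRAPHS

If $\varepsilon<m^{-1/2}$, we store the whole graph. Otherwise the quantities $\lambda,\eta,\nu^2,\beta,p_e,W_e$ and the entries of $H_t$ are dyadic numbers with $O(Q)$ bits.

The comparisons involving $\ell_t(e)$, and the solution of (12), are obtained from these data by a constant number of layers of matrix inversion and arithmetic. Such computations have uniform circuits of polylogarithmic depth (Berkowitz, 1984). They can therefore be carried out in polylogarithmic workspace (Borodin, 1977), at the price of quasi-polynomial time. Every sampling decision is thus made exactly.

It remains to store the counters. By (8), $|a_{s,k}|\le2^Q$. Round each $a_{s,k}$ to a multiple of $2^{-10Q}$, so that every counter has $O(Q)$ bits. The counters affect no sampling decision.

There are at most $mQ$ pairs, and $|D_k|\le2^Q$. Rounding therefore changes each weight in (2) by at most $mQ^22^{-9Q}\le\varepsilon/2$. Replacing a negative rounded weight by zero only reduces this change. The added error lies between $-\frac\varepsilon2L_t$ and $\frac\varepsilon2L_t$, as Corollary 1 requires.
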